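# Counting Edge Changes Along the Graphical Lasso Path

Claude

*Autonomous unpublished manuscript*

The connected components of the graphical lasso solution are nested in the tuning parameter, so they change at most $p-1$ times. The edges are not nested. We bound how often they change when the $n\times p$ data matrix is an arbitrary signal plus Gaussian noise. This covers Gaussian samples with any covariance matrix whose variances are bounded above and whose eigenvalues are bounded below, and $n$ may be as small as a multiple of $\log^2p$. Down to $\lambda=n^{-1/2}$, the edges among nodes of degree at most $D\le cn/\log^2p$ change at most $\sqrt n\,p^{7/6}$ times, up to a factor of $D^3$ and logarithms. The bound improves to $\sqrt n\,p$, which is optimal in $p$, wherever the fitted covariance matrix has bounded eigenvalues. We also show that almost all nodes have low degree once $\lambda$ exceeds $n^{-1/2}$ by a logarithmic factor. No sparsity or incoherence of the true model is assumed.

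**Key Words:** Gaussian graphical model; Inverse covariance estimation; $\ell_1$ penalty; Regularization path; Smoothed analysis.

## 1. INTRODUCTION

Gaussian graphical models are often fitted when the number of features $p$ is far larger than the number of observations $n$. Let $X$ be the $n\times p$ data matrix and $S=X^TX/n$. The *graphical lasso* (Yuan and Lin 2007; Banerjee, El Ghaoui, and d'Aspremont 2008; Friedman, Hastie, and Tibshirani 2008) maximizes

$$\log\det\Theta-\operatorname{tr}(S\Theta)-\lambda\|\Theta\|_1 \tag{1.1}$$

over positive definite $\Theta$, where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. The nonzero off-diagonal entries of the solution are the edges of the estimated graph. Varying $\lambda$ produces a sequence of graphs from which the analyst chooses.

Witten, Friedman, and Simon (2011) and Mazumder and Hastie (2012) showed that the connected components of this graph are those obtained by thresholding $|S_{ij}|$ at $\lambda$. The components can therefore only merge as $\lambda$ decreases. Witten et al. pointed out that the edges have no such property: an edge can enter and then leave. Their theorem thus controls the sequence of partitions, but leaves open how long the sequence of graphs is. That length is the number of events that an exact path-following method must handle.

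Sojoudi (2016) and Fattahi and Sojoudi (2019) gave conditions under which the edges agree with thresholding, and hence are nested. Outside such conditions we know of no polynomial bound. For the ordinary lasso, the path can be exponentially long (Mairal and Yu 2012), but it has polynomial length after Gaussian perturbation of the design. Li and Singer (2018) proved this for $d\le n$ coefficients, and Sharma (2026) improved the bound to order $nd^{5/2}$, up to logarithms at a fixed noise level. In that setting the path is piecewise linear and each coefficient has its own random column. In (1.1) the path is curved, and $p(p-1)/2$ coefficients share only $np$ random numbers.

Here we bound the number of edge changes among nodes of moderate degree by a quantity that, in high dimensions, is far smaller than the number of coefficients. The bound applies even when the graph is connected, so that thresholding gives no information. The results are stated in Section 2. Section 3 develops the perturbation arguments, and Section 4 completes the count. Section 5 contains a discussion.

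## 2. A BOUND ON THE NUMBER OF EDGE CHANGES

Following the smoothed analysis of Spielman and Teng (2004), we suppose that

$$X=M+\sigma G,\qquad 0<\sigma\le1, \tag{2.1}$$

where $G$ has independent standard normal entries and $M$ is fixed. We write $x_i=m_i+\sigma g_i$ for the columns, and assume only that $\|m_i\|^2\le2n$.

This includes independent $N(0,\Sigma)$ observations with $\Sigma_{ii}\le1$ and $\Sigma\succeq\sigma^2I$. Indeed, take the rows of $M$ to be $N(0,\Sigma-\sigma^2I)$ and condition on $M$. The norm bound fails with probability at most $pe^{-n/8}$.

Throughout, $p\ge2$ and $\ell=\log(2np/\sigma)$. The letters $C,c$ denote positive absolute constants, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A *pair* is a set $e=\{i,j\}$ of two distinct nodes.

Write $W=\Theta^{-1}$. By the Karush–Kuhn–Tucker (KKT) conditions, $\Theta\succ0$ is the unique solution of (1.1) if and only if

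$$W_{ij}-S_{ij}=\lambda\operatorname{sign}(\Theta_{ij})\ \text{ if }\Theta_{ij}\ne0,\qquad |W_{ij}-S_{ij}|\le\lambda\ \text{ otherwise}. \tag{2.2}$$

The *slack* of a pair is $s_e=\lambda-|W_e-S_e|$. For a set $A$ of pairs, let $\Theta^A$ solve (1.1) subject to $\Theta_e=0$ for $e\in A$. Its KKT conditions are (2.2) with the inequalities on $A$ omitted. In either problem, $p=\langle W,\Theta\rangle=\langle S,\Theta\rangle+\lambda\|\Theta\|_1$. So for $S\succeq0$,

$$W_{ii}=S_{ii}+\lambda,\qquad \|\Theta\|_1\le p/\lambda. \tag{2.3}$$

Suppose that $\Theta,\Theta'$ satisfy the KKT conditions for $(S,\lambda)$ and $(S',\lambda')$, with the same $A$. Add the inequality $\langle W,\Theta'\rangle\le\langle S,\Theta'\rangle+\lambda\|\Theta'\|_1$ to its counterpart, and use $W-W'=W(\Theta'-\Theta)W'$. This gives

$$\begin{aligned}J&:=\|W^{1/2}(\Theta'-\Theta)W'^{1/2}\|_F^2=\langle W-W',\Theta'-\Theta\rangle\\&\le\langle S-S',\Theta'-\Theta\rangle+(\lambda-\lambda')(\|\Theta'\|_1-\|\Theta\|_1).\end{aligned}\tag{2.4}$$

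Also $|W_{ij}-W'_{ij}|^2\le W_{ii}W'_{jj}J$ and $\|\Theta-\Theta'\|_F^2\le\|\Theta\|_1\|\Theta'\|_1J$. In particular, the solution is continuous in $\lambda$ and Lipschitz in $S\succeq0$.

**Lemma 1.** *Let $1\le k\le n/(1000\ell)$. With probability at least $1-3e^{-6k\ell}$, the following event $\mathcal R$ holds. For every $i$:*

* *(R1) $\|x_i\|<3\sqrt n$;*
* *(R2) $\|am_i+Xu\|\ge\frac12\sigma\sqrt n\,\|u\|$ for all real $a$ and all $u$ with at most $2k$ nonzero entries;*
* *(R3) if $|F|\le k$ and $i\notin F$, the projection of $g_i$ on $\operatorname{span}(m_i,\,x_j:j\in F)$ has norm at most $6\sqrt{k\ell}$.*

**Proof:** We use two standard facts (Davidson and Szarek 2001). A standard normal vector in $\mathbb R^a$ has norm at most $\sqrt a+t$, and an $a\times b$ standard normal matrix with $a\ge b$ has smallest singular value at least $\sqrt a-\sqrt b-t$. Each fails with probability at most $e^{-t^2/2}$.

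For (R1), take $t=\sqrt n/2$. For (R2), fix the support of $u$, project away from $m_i$ and the corresponding columns of $M$, and take $t=\sqrt n/4$. For (R3), the span is independent of $g_i$; take $t=4\sqrt{k\ell}$. Union bounds over at most $p$, $p^{2k+1}$ and $p^{k+1}$ choices finish the proof. □

On $\mathcal R$ we have $\max|S_{ij}|<9$. We therefore need only consider $\lambda\le9$, and then $W_{ii}\le18$.

Our first theorem says that a typical node has small degree, however dense the true graph may be. Its proof uses Stein's identity, in the spirit of Zou, Hastie, and Tibshirani (2007).

**Theorem 1.** *Let $k=\lfloor n/(1000\ell)\rfloor\ge1$ and $0<\lambda\le9$. The degrees in the graphical lasso solution satisfy*

$$E\sum_{i=1}^p\min(\deg_i,k)\le\frac{Cp\sqrt{n\ell}}{\sigma^3\lambda}.$$

**Proof:** Let $\xi_a$ be the $a$th row of $X$ and $\partial=\partial/\partial X_{ai}$. With $\mathbf e_i$ the $i$th coordinate vector, $\partial S=(\mathbf e_i\xi_a^T+\xi_a\mathbf e_i^T)/n$. The map $X\mapsto X\Theta$ is locally Lipschitz with polynomially bounded derivative. Its divergence is $n\operatorname{tr}\Theta-Q$, where $Q=\frac n2\sum_{a,i}\langle\partial S,-\partial\Theta\rangle$. Gaussian integration by parts, (2.3) and Bernstein's inequality give

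$$\sigma EQ=E\langle n\sigma I-G^TX,\Theta\rangle\le\frac p\lambda\,E\max_{i,j}|(n\sigma I-G^TX)_{ij}|\le\frac{Cp\sqrt{n\ell}}\lambda .$$

By (2.4), $\langle\partial S,-\partial\Theta\rangle\ge\operatorname{tr}(W\,\partial\Theta\,W\,\partial\Theta)$, so $Q\ge0$. By (2.2), $\partial S=-W\,\partial\Theta\,W$ on the edges. Hence, for symmetric $B$ supported on the edges, Cauchy–Schwarz gives

$$\langle\partial S,B\rangle^2\le\langle\partial S,-\partial\Theta\rangle\operatorname{tr}(WBWB).$$

Let $F=F_i$ consist of $\min(\deg_i,k)$ neighbors of $i$. Put $u=W_{FF}^{-1}\xi_{a,F}$, extended by zeros, and let $\mu=u^T\xi_a$ and $B=\mathbf e_iu^T+u\mathbf e_i^T$. Then $\langle\partial S,B\rangle=2\mu/n$ and $\operatorname{tr}(WBWB)\le4W_{ii}\mu$. Summing over $a$ and $i$,

$$Q\ge\sum_i\frac{\operatorname{tr}(W_{FF}^{-1}S_{FF})}{2W_{ii}}.$$

On $\mathcal R$ we have $S_{FF}\succeq\sigma^2I/4$ and $\operatorname{tr}W_{FF}^{-1}\ge|F|/18$, so $Q\ge c\sigma^2\sum_i|F_i|$. The complement of $\mathcal R$ contributes at most $p^2P(\mathcal R^c)\le1$ to the expectation in the theorem. □

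We now turn to the path. The conditions (2.2) are semialgebraic, so the sign pattern of the solution is constant between finitely many values of $\lambda$. A *change* is a pair $e$ together with a value $\lambda^*$, such that $e$ is an edge just to one side of $\lambda^*$ and is absent just to the other side.

Fix an integer $D\ge1$ and $\Lambda\in[1,\infty]$. Call a pair *admissible* at $\lambda$ if it is not an edge, both its nodes have degree at most $D$, and all eigenvalues of $W$ are below $\Lambda$. Let $K_{D,\Lambda}$ count the changes with $\lambda^*>n^{-1/2}$ at which the pair is admissible on the side where it is absent. Taking $\Lambda=\infty$ imposes no condition on $W$. Our main result is the following.

**Theorem 2.** *Let $1\le D\le cn/\ell^2$. There is an event $\mathcal E$ of probability at least $1-1/p$ such that, for every $\Lambda\in[1,\infty]$,*

$$E\big[K_{D,\Lambda}1_{\mathcal E}\big]\le\frac{CD^3\ell^8}{\sigma^4}\,\sqrt n\;p\,\min\big(p^{1/6},\Lambda^{1/2}\big).$$

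The proof occupies Sections 3 and 4. Markov's inequality gives the following consequence.

**Corollary 1.** *Let $D=\lfloor cn/\ell^2\rfloor\ge1$. Starting from the empty graph, decrease $\lambda$ until it reaches $n^{-1/2}$ or some degree exceeds $D$. With probability at least $1-\delta-1/p$, the number of changes before this point is at most $C\sigma^{-4}\ell^2n^{7/2}p^{7/6}/\delta$.*

For fixed $\sigma,\delta$ and $n=p^{o(1)}$, this is $p^{7/6+o(1)}$. By Theorem 1, the expected fraction of nodes whose degree exceeds this $D$ at a given $\lambda$ is at most $C\ell^{5/2}/(\sigma^3\lambda\sqrt n)$.

No bound can be sublinear in $p$. If the features form independent pairs with correlation $1/2$, and $n\ge C\ell$, then the theorem of Witten et al. gives $\lfloor p/2\rfloor$ changes above $\lambda=1/4$ with high probability. Some noise is also necessary. If every entry of $S$ equals one, then all $p(p-1)/2$ edges enter the empty graph at $\lambda=1$.

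## 3. MOVING THE DATA WITHOUT MOVING THE SOLUTION

A change occurs when a slack reaches zero. As in analyses of the simplex method (Kelner and Spielman 2006; Bach et al. 2025), we want to show that slacks are rarely small. The entries of $S$ cannot be varied independently, so we instead move the columns of $X$ in ways that preserve a solution.

Put $\lambda_0=n^{-1/2}$, $L=\lceil C_0D\ell\rceil$ and $k=D+L$, where $C_0$ is a large absolute constant. The constant $c$ in Theorem 2 is chosen so that $k\le n/(1000\ell)$, and $\mathcal R$ now refers to this $k$. Set

$$\Delta=\frac{\sigma}{400\sqrt{nk\ell}},\qquad w=\frac{\sigma^2\Delta}{1000\,\ell},\qquad\gamma=\frac w{4k},\qquad d_0=\frac{\sigma\gamma}{30}.$$

Then $d_0<\gamma<w<\lambda_0$ and

$$1/d_0\le C\sigma^{-4}\sqrt n\,(k\ell)^{3/2}. \tag{3.1}$$

Call a pair *close* if its slack is at most $w$. Every edge is close.

**Lemma 2.** *There is an event $\mathcal E\subset\mathcal R$ with $P(\mathcal E^c)\le e^{-20\ell}$ on which, for all $\lambda\in[\lambda_0,9]$, every node of degree at most $D$ lies in at most $k$ close pairs.*

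**Proof:** Suppose that $\mathcal R$ holds and that node $i$ violates the claim at $\lambda$. Let $F$ be its set of neighbors, and let $A$ be the set of non-edges containing $i$. Then $\Theta=\Theta^A$, and at least $L$ pairs in $A$ are close.

Round $\lambda$ and $S_{ii}$ up to multiples of $h=w^2\lambda_0/(3200p)$. Let $W'$ be the inverse of the $A$-restricted solution for the rounded problem. By (2.3) and (2.4), $J\le2hp/\lambda_0$, so $W'$ is within $w/2$ of $W$ in each entry. The slacks of the rounded problem therefore satisfy

$$s'_e\ge-w\ \text{ for all }e\in A,\qquad s'_e\le2w\ \text{ for at least $L$ pairs }e\in A. \tag{3.2}$$

There are at most $e^{CD\ell}$ choices of $i$, $F$ and the two rounded values, with $C$ independent of $C_0$. It suffices to show that, for each choice, $\mathcal R$ and (3.2) hold together with probability at most $e^{-L/3}$.

Condition on the other columns, and on the projection of $x_i$ on $U=\operatorname{span}(m_i,\,x_j:j\in F)$. This fixes $W'$, because the restricted problem does not involve the entries of $S$ in $A$. Let $y$ and $a_j$ be the components of $x_i$ and $x_j$ orthogonal to $U$. Then $y$ is $N(0,\sigma^2I)$ on $U^\perp$, and $S_{ij}$ is a constant plus $a_j^Ty/n$.

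Let $\mathcal Y$ be the set of $y$ for which $\mathcal R$ and (3.2) hold. For $y\in\mathcal Y$, let $T$ consist of the first $L$ nodes $j$ with $\{i,j\}\in A$ and $s'_{ij}\le2w$, and let $z_j=\operatorname{sign}(S_{ij}-W'_{ij})$. By (3.2),

$$z_ja_j^T(\tilde y-y)\le3nw\qquad\text{for all }j\in T,\ \tilde y\in\mathcal Y. \tag{3.3}$$

Associate with $y$ the $2^L$ points $y+v$, where $v=\sum_{j\in T}\beta_ja_j$ and $z_j\beta_j\in\{\Delta,2\Delta\}$. We have $\|v\|\le6\Delta L\sqrt n$, and $|y^Tv|\le6\sigma\sqrt{k\ell}\,\|v\|$ by (R3). By the choice of $\Delta$, the normal density at $y+v$ is at least $e^{-L/10}$ times the density at $y$.

Next suppose that $(y,\beta)$ and $(\tilde y,\tilde\beta)$ give the same point. By (R2) and (3.3),

$$\tfrac14\sigma^2n\|\beta-\tilde\beta\|^2\le\|v-\tilde v\|^2=(v-\tilde v)^T(\tilde y-y)\le12nwL\Delta .$$

Thus $\beta$ and $\tilde\beta$ differ in at most $L/(20\ell)$ coordinates. So each point arises at most $(5p)^{L/(20\ell)}\le e^{L/10}$ times. Integrating the density over the associated points gives $2^Le^{-L/10}P(\mathcal Y)\le e^{L/10}$, whence $P(\mathcal Y)\le e^{-L/3}$. □

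The next lemma shifts chosen entries of $S$ while holding others exactly fixed.

**Lemma 3.** *Fix triples $(i_r,j_r,H_r)$, $r=1,\dots,t$, with $j_r\notin H_r$ and $|H_r|<k$. Suppose that the nodes $i_r$ are distinct and lie in none of the sets $H_{r'}\cup\{j_{r'}\}$. Fix numbers $|\delta_r|\le d_0$. There is an injective map $\Phi$ on $\mathcal R$, altering only the columns $i_r$, such that:*

1. *$S_{i_rj_r}$ increases by $\delta_r$, while the diagonal of $S$ and the entries $S_{i_rh}$, $h\in H_r$, are unchanged;*
2. *every entry of $S$ changes by less than $\gamma$;*
3. *$P(\mathcal B)\le2^tP(\Phi\mathcal B)$ for every event $\mathcal B\subset\mathcal R$.*

**Proof:** Consider one triple $(i,j,H)$, and let $U=\operatorname{span}(m_i,\,x_h:h\in H)$. Let $x_j^\perp$ be the component of $x_j$ orthogonal to $U$, with unit direction $u$. Write $x_i=x_U+au+y$, with $x_U\in U$ and $y$ orthogonal to both $U$ and $u$. By (R2) and (R3),

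$$\|x_j^\perp\|\ge\sigma\sqrt n/2,\qquad\|y\|\ge\sigma\sqrt n/2,\qquad|a|\le6\sigma\sqrt{k\ell}.$$

Replace $(a,y)$ by $(a+\alpha,\theta y)$, where $\theta>0$ and

$$\alpha=\frac{n\delta}{\|x_j^\perp\|},\qquad\theta^2=1-\frac{(a+\alpha)^2-a^2}{\|y\|^2}.$$

We have $|\alpha|\le2d_0\sqrt n/\sigma\le10^{-5}\sigma/\sqrt{k\ell}$, and so $|(a+\alpha)^2-a^2|\le13\sigma\sqrt{k\ell}\,|\alpha|$. It follows that $|\theta^2-1|\le1/(1000n)$ and $\|\theta y-y\|\le|\alpha|$.

The map is injective and has the first property. It moves $x_i$ by at most $4d_0\sqrt n/\sigma$. It preserves $\|x_i\|$ and $m_i^Tx_i$, and hence the density of $x_i$. If $y$ ranges over a space of dimension $n'$, the Jacobian is $\theta^{n'-2}\ge1/2$.

The map for each triple depends only on its own column and on unaltered columns. Apply all of them at once. The Jacobians multiply, and by (R1) each entry of $S$ changes by at most $24d_0/\sigma<\gamma$. □

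For the rest of this section, fix $\lambda\in[\lambda_0,9]$. Consider the $2k$ thresholds $\tau=\gamma,3\gamma,\dots,(4k-1)\gamma$. Call node $i$ *$\tau$-clear* if no slack at $i$ lies in $(\tau-\gamma,\tau+\gamma]$. On $\mathcal E$, a node of degree at most $D$ is $\tau$-clear for at least half of the thresholds.

We will apply Lemma 3 to close admissible pairs $\{i_r,j_r\}$, with $i_r<j_r$ and $i_r$ a $\tau$-clear node, taking

$$H_r=\{h\ne i_r,j_r:\ s_{i_rh}\le\tau\}. \tag{3.4}$$

If $W$ is kept fixed, the slacks from $i_r$ to $H_r$ do not change, and the other slacks at $i_r$, apart from $s_{i_rj_r}$, stay above $\tau$. This gives the following observation.

> **(O)** After the move, the old solution satisfies (2.2) except possibly at the shifted pairs, and (3.4), computed with the old $W$, returns the same sets.

A *class* is a measurable rule $\mathcal C$ assigning to each $\Theta$ a set $\mathcal C(\Theta)$ of admissible pairs. It may depend on the data only through $\Theta$. Write $N(d)=\#\{e\in\mathcal C(\Theta):s_e<d\}$.

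**Lemma 4.** *For every class and all $0<\varepsilon\le d\le d_0$,*

$$\varepsilon^{-1}E[N(\varepsilon)1_{\mathcal E}]\le8d^{-1}EN(d).$$

**Proof:** Fix $\tau$ and $e=\{i,j\}$ with $i<j$. Let $\mathcal B$ be the event that $\mathcal E$ holds, $e\in\mathcal C(\Theta)$, $s_e<\varepsilon$, and $i$ is $\tau$-clear. Partition $\mathcal B$ according to the set (3.4) and the sign of $S_e-W_e$. On each part, shift $S_e$ toward $W_e$ by $m\varepsilon$, for $m=0,\dots,\lfloor d/\varepsilon\rfloor-1$.

Since $d<\lambda$, the sign is preserved and the new slack lies in $[m\varepsilon,(m+1)\varepsilon)$. By (O), the solution is unchanged. The new data thus determine $m$, the sign and the set (3.4), so all the images are disjoint. Lemma 3 gives

$$\lfloor d/\varepsilon\rfloor P(\mathcal B)\le2P(e\in\mathcal C(\Theta),\ s_e<d).$$

Average over $\tau$ and sum over $e$. □

## 4. COUNTING THE CHANGES

We must now control how fast the slacks move. Given $\Theta$, let $Z=\operatorname{sign}(\Theta)$. Let $B$ be the symmetric matrix that vanishes off the support of $\Theta$ and satisfies $(WBW)_{ij}=Z_{ij}$ on that support. It exists uniquely because $B\mapsto\operatorname{tr}(WBWB)$ is positive definite. Define

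$$V=WBW,\qquad Y=\Theta^{1/2}V\Theta^{1/2},\qquad\rho=\|Y\|_F,\qquad r_i=\sum_j|\Theta_{ij}|.$$

These are functions of $\Theta$ alone, and $|V_e|=1$ on every edge. Since $\rho^2=\langle Z,B\rangle\le\rho\|\Theta^{1/2}Z\Theta^{1/2}\|_F$, we have $\rho\le p^2/\lambda$. Since $V=W^{1/2}YW^{1/2}$,

$$V_{ij}^2\le W_{ii}\|YW^{1/2}\mathbf e_j\|^2\le W_{ii}W_{jj}\rho^2. \tag{4.1}$$

On an interval of constant sign pattern, the implicit function theorem applied to (2.2) shows that $d\Theta/d\lambda=-B$ and $dW/d\lambda=V$. Hence $|ds_e/d\lambda|\le1+|V_e|$ and $d\|\Theta\|_1/d\lambda=-\rho^2$. By (2.3), $\int_a^{2a}\rho^2\,d\lambda\le p/a$. Applying Cauchy–Schwarz on dyadic intervals gives

$$\int_{\lambda_0}^9\rho\,d\lambda\le C\ell\sqrt p. \tag{4.2}$$

The bound (4.1) would allow every slack to move at speed $\rho$. The next lemma shows that few small slacks are fast. As in the theory of $\varepsilon$-nets (Haussler and Welzl 1987), a simple set of pairs containing many small slacks should also contain an edge, whereas the set of fast pairs contains none. The difficulty is that this set is simple only relative to $W$, which is itself random.

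**Lemma 5.** *Fix $\lambda\in[\lambda_0,9]$, $\eta\ge4$, $b\ge1$ and $R>0$. Suppose that $\{i,j\}\in\mathcal C(\Theta)$ implies $|V_{ij}|\ge\eta$, $\rho^2\le b\eta^2$ and $r_i,r_j\le R$. For a large absolute constant $C_1$, put*

$$t=\lceil C_1b\ell\rceil,\qquad d=\min\Big\{\frac{d_0}4,\ \frac1{16R\sqrt t}\Big\}.$$

*Then $P(\mathcal E,\ N(d)\ge4k^2t)\le e^{-20\ell}$.*

**Proof:** Let $\mathcal B$ be the event in question, and let $X\in\mathcal B$. Call the smaller node of a pair its pivot. For some $\tau$, at least $2k^2t$ of the pairs counted by $N(d)$ have a $\tau$-clear pivot. Choose greedily a set $T$ of $t$ such pairs whose pivots are distinct and pairwise not close. This is possible because each choice excludes at most $k(k+1)$ pairs.

Use Lemma 3, with the sets (3.4), to shift each $S_e$, $e\in T$, *away* from $W_e$ by $d$, $2d$, $3d$ or $4d$. This produces $4^t$ data matrices $X'$. We show that each $X'$ can arise in only a few ways.

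*The new solution is comparable to the old one.* Let $\Theta'$ solve (1.1) for the new covariance matrix $S'$. By (O), $\Theta$ satisfies (2.2) for the matrix obtained from $S'$ by restoring its entries in $T$. So (2.4) gives $J\le8d\sum_{e\in T}|\Theta'_e|$.

Let $\varphi=\|W^{1/2}(\Theta'-\Theta)W^{1/2}\|_F$, and let $\nu_a$ be the eigenvalues of $W\Theta'$. Then

$$J=\sum_a\frac{(\nu_a-1)^2}{\nu_a}\ge\frac{\varphi^2}{1+\varphi}.$$

By diagonal dominance $\Theta\preceq\operatorname{diag}(r_i)$, so $\varphi^2\ge\sum_{i,j}(\Theta'-\Theta)_{ij}^2/(r_ir_j)$. Hence $\sum_{e\in T}|\Theta'_e|\le R\sqrt t\,\varphi$ and $J\le\varphi/2$. It follows that $\varphi\le1$ and $\Theta'\preceq2\Theta$. In particular, $U=\Theta'^{1/2}V\Theta'^{1/2}$ satisfies $\|U\|_F^2\le4\rho^2\le4b\eta^2$.

*The new data give a short list of candidates for the fast pairs.* We use the perceptron covering argument of Zhang (2002). Put $\Psi_{ij}=W'^{1/2}\mathbf e_i\mathbf e_j^TW'^{1/2}$. These matrices are determined by $X'$, have Frobenius norm at most 18, and satisfy $V_{ij}=\langle U,\Psi_{ij}\rangle$.

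Start from $\hat U=0$. While some $|\langle U-\hat U,\Psi_{ij}\rangle|$ exceeds $\eta/4$, add $\pm\eta\Psi_{ij}/(4\cdot18^2)$ to $\hat U$, with the sign of that inner product. Each step lowers $\|U-\hat U\|_F^2$ by at least $\eta^2/(16\cdot18^2)$. The procedure therefore stops within $Cb$ steps, each of which has at most $2p^2$ possible forms. Consequently the set of pairs

$$A=\{\{i,j\}:\ i<j,\ |\langle\hat U,\Psi_{ij}\rangle|>\eta/2\}$$

belongs to a list of at most $e^{Cb\ell}$ sets determined by $X'$. It contains $T$. It contains no edge of $\Theta$, since $1+\eta/4\le\eta/2$.

*The old data can be recovered from $X'$, $A$ and $\tau$.* By (O), $\Theta$ is the $A$-restricted solution for $X'$, so it is determined. The pairs that now have negative slack are exactly those in $T$. Their old slacks lay in $[0,d)$, so the shifts are determined as well. Then (3.4) gives the sets $H_r$, and injectivity in Lemma 3 gives $X$.

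Thus each $X'$ arises in at most $2ke^{Cb\ell}$ ways. Partition $\mathcal B$ according to $\tau$, the triples and the directions of the shifts, and apply Lemma 3 to each part. We obtain $4^tP(\mathcal B)\le2^t\cdot2ke^{Cb\ell}$, which proves the lemma for large $C_1$. □

**Proof of Theorem 2:** Take $\mathcal E$ from Lemma 2. Letting $\varepsilon\to0$ in Lemma 4 and using Fubini's theorem, we see that almost surely on $\mathcal E$, admissible pairs have positive slack for almost every $\lambda$.

At a counted change the slack is zero, and it takes positive values arbitrarily nearby on the admissible side. For all small $\varepsilon$, it therefore crosses $[0,\varepsilon)$ on that side. There are finitely many changes, so we may use disjoint intervals for different changes of the same pair. As in the proof of Rice's formula for level crossings, Fatou's lemma now gives

$$E[K_{D,\Lambda}1_{\mathcal E}]\le\liminf_{\varepsilon\to0}\int_{\lambda_0}^9I_\varepsilon(\lambda)\,d\lambda,\qquad I_\varepsilon(\lambda)=\frac1\varepsilon E\Big[1_{\mathcal E}\sum_{e\text{ admissible}}1_{\{s_e<\varepsilon\}}(1+|V_e|)\Big]. \tag{4.3}$$

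Fix $\lambda$. For every class, $N(d_0)\le kp$ on $\mathcal E$, and $N(d_0)\le p^2$ always. By Lemma 4, the pairs with $|V_e|<4$ contribute at most $Ckp/d_0$ to $I_\varepsilon$.

On $\mathcal E$, the numbers $\rho$ and $r_i$ lie in $[1/18,\,p^2\sqrt n]$. The lower bounds follow from (4.1) with $V_{ii}=1$, and from $\Theta_{ii}\ge1/W_{ii}$. Also $|V_e|\le18\rho$. Divide the remaining admissible pairs into classes by the conditions

$$\eta\le|V_{ij}|<2\eta,\qquad R/2<\max(r_i,r_j)\le R,\qquad q/2<\rho\le q.$$

Here $R$ and $q$ are powers of two in $[1/18,\,2p^2\sqrt n]$, and $\eta$ is a power of two in $[4,18q]$. Each parameter takes $O(\ell)$ values. Let $\pi_q=P(q/2<\rho\le q)$.

We bound the contribution of each class in two ways, taking $\varepsilon$ smaller than all the windows $d$ used. In both, $\eta p^2/d\le Ce^{9\ell}$. The exceptional events of Lemmas 2 and 5 therefore contribute $O(1)$ in total over all classes, and we omit them.

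First, by (2.3), at most $2p/(\lambda R)$ nodes have $r_i>R/2$. Lemma 4 with $d=d_0$ bounds the contribution by $C\pi_q\alpha_1$, where

$$\alpha_1=\frac{\eta kp}{d_0}\min\Big(1,\frac1{\lambda R}\Big).$$

Second, apply Lemma 4 with the window of Lemma 5, taking $b=(18q/\eta)^2$. This gives the bound $C\pi_q\,\eta k^2t/d\le C\pi_q(\alpha_2+\alpha_3)$, where

$$\alpha_2=\frac{k^2\ell q^2}{\eta d_0},\qquad\alpha_3=\frac{k^2\ell^{3/2}Rq^3}{\eta^2}.$$

Now $\min(1,1/(\lambda R))^{2/3}R^{1/3}\le\lambda^{-1/3}\le d_0^{-1/3}$. Hence

$$\min(\alpha_1,\alpha_2+\alpha_3)\le\alpha_1^{1/2}\alpha_2^{1/2}+\alpha_1^{2/3}\alpha_3^{1/3}\le\frac{2k^{3/2}\ell^{1/2}}{d_0}\,p^{2/3}q. \tag{4.4}$$

When $\Lambda$ is finite there is a further bound. By (4.1) and Lemma 2, the sum of $V_e^2$ over close admissible pairs is at most $18k\operatorname{tr}(YWY)\le18k\Lambda\rho^2$. So $N(d_0)\le\min(kp,\,18k\Lambda q^2/\eta^2)$ on $\mathcal E$, and the class contributes at most

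$$C\pi_q\,k\sqrt{p\Lambda}\;q/d_0. \tag{4.5}$$

Sum the better of (4.4) and (4.5) over the classes, using $\sum_qq\pi_q\le2E\rho$. For small $\varepsilon$, uniformly in $\lambda$,

$$I_\varepsilon(\lambda)\le\frac C{d_0}\Big(kp+k^{3/2}\ell^{5/2}\sqrt p\,\min(p^{1/6},\Lambda^{1/2})\,E\rho\Big).$$

By (4.2), (4.3) and (3.1),

$$E[K_{D,\Lambda}1_{\mathcal E}]\le C\sigma^{-4}k^3\ell^5\sqrt n\,p\min(p^{1/6},\Lambda^{1/2}).$$

Since $k\le CD\ell$, the theorem follows. □

## 5. DISCUSSION

We have shown that the edges of the graphical lasso change rarely in the sparse part of the path, although they are not nested. The noise already present in the data is enough for this, even though $S$ may have rank only polylogarithmic in $p$. Between changes, the solution follows the smooth equation $d\Theta/d\lambda=-B$. For $n=p^{o(1)}$, the portion of the path in Corollary 1 thus has $p^{7/6+o(1)}$ smooth pieces, compared with at most $p-1$ mergers of components. This counts the events on the path; we have not analyzed the numerical cost of locating them.

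Two questions remain open. First, we do not know whether the exponent $7/6$ can be replaced by $1$ without a bound on the eigenvalues of $W$. The loss comes entirely from the restriction $d\le1/(16R\sqrt t)$ in Lemma 5, which keeps the old and new solutions comparable. Second, Theorem 2 does not count changes at nodes of degree above $cn/\ell^2$. Theorem 1 shows that such nodes are rare when $\lambda\sqrt n\gg\ell^{5/2}/\sigma^3$. Handling all of them would require another method, since a column of $X$ cannot generally be moved while holding $n$ of its covariances fixed.
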